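\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\fP}{\mathfrak P}
\newcommand{\sph}{\mathsf{sph}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\bs}{\mathbf s}
\newcommand{\by}{\mathbf y}

\title{Critical overlap distribution of inhomogeneous mean-field spin glasses}
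\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 82B44; secondary 60K35, 60B20, 82B27.}

\begin{document}

\begin{abstract}
We study the overlap $R_{1,2}$ in zero-field Ising spin glasses with independent, symmetrically distributed couplings $J_{ij}$ whose laws may depend on $i$ and $j$. We assume that the matrix $P=(\E\tanh^2J_{ij})$ has entries $O(1/N)$, a spectral gap and a Perron vector with comparable entries, and that very large couplings are rare. At each point of the critical window, where the top eigenvalue of $P$ is $1+O(N^{-1/3})$, we prove that the quenched law of $N^{1/3}R_{1,2}$ converges, after an explicit rescaling, to a random measure built from the $\mathsf{Airy}_1$ point process. The matrix $P$ enters only through its top eigenvalue and the first and third moments of its Perron vector. Under an exponential moment condition, the convergence holds in every Wasserstein distance of finite order.

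This extends the theorem of Du and Huang on the Sherrington--Kirkpatrick model at $\beta=1$. It applies to the bipartite and all other irreducible multi-species models, with no convexity assumption, and to their diluted and heavy-tailed versions.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

Let $(J_{ij})_{1\le i<j\le N}$ be independent real random variables, each symmetric about zero. Their laws may depend on $i,j$ and $N$, and we absorb the temperature into them. The Gibbs measure on $\{\pm1\}^N$ is
\[
\mu_N(\sigma)\ \propto\ \exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big).
\]
We write $\la\cdot\ra$ for the average over independent replicas $\sigma^1,\sigma^2,\ldots$ from $\mu_N$, and $R_{1,2}=\frac1N\sum_i\sigma^1_i\sigma^2_i$ for the overlap. The quenched law of a function $Q$ of the replicas is denoted by $\la\delta(Q)\ra$.

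The Sherrington--Kirkpatrick (SK) model is the case $J_{ij}\sim\mathcal N(0,\beta^2/N)$. Du and Huang \cite{DH} proved that at $\beta=1$, $\la\delta(N^{1/3}R_{1,2})\ra$ converges in law to an explicit random measure $\fP^0$. They predicted a limit $\fP^b$ at $\beta=1+bN^{-1/3}$. Pei \cite{Pei} transferred the result at $\beta=1$ to i.i.d.\ couplings $\xi_{ij}/\sqrt N$, where $\xi_{ij}$ has a fixed bounded symmetric law of variance one. In these models all sites are equivalent. We determine the limit when they are not.

Let $P=(p_{ij})$ be the symmetric matrix with zero diagonal and $p_{ij}=\E\tanh^2J_{ij}$. We call it the \emph{profile}. Let $\Lambda$ be its largest eigenvalue and $v$ a corresponding nonnegative eigenvector with $\frac1N\sum_iv_i^2=1$. Put
\[
\gamma_1=\frac1N\sum_iv_i,\qquad \gamma_3=\frac1N\sum_iv_i^3 .
\]
Our assumptions are as follows.
\begin{enumerate}[label=(A\arabic*)]
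\item\label{A1} There is a constant $K$ such that $p_{ij}\le K/N$, $1/K\le v_i\le K$, and the second largest eigenvalue of $P$ is at most $1-1/K$.
\item\label{A2} $\frac12\gamma_3^{-2/3}N^{1/3}(\Lambda-1)\to b\in\R$.
\item\label{A3} $\lim_{T\to\infty}\limsup_{N\to\infty}N\max_{i<j}\P(|J_{ij}|>T)=0$.
\end{enumerate}
For convergence of moments we use a condition which implies \ref{A3}.
\begin{enumerate}[label=(A\arabic*),resume]
\item\label{A4} For some $\zeta>0$, $\limsup_{N\to\infty}N\max_{i<j}\E[(\cosh J_{ij})^\zeta-1]<\infty$.
\end{enumerate}
Let $\mathbb W_p$ be the $p$-Wasserstein distance between measures on $\R$. Let $\mathcal W_p$ be the $p$-Wasserstein distance between laws of random measures, with $\mathbb W_p$ as the underlying metric.

\begin{thm}\label{t:main}
Assume \ref{A1}--\ref{A3}, and let $\fP^b$ be as in Definition~\ref{d:limit} below. Set
\[
\mathsf M_N=\big\la\delta\big(\gamma_3^{1/3}\gamma_1^{-1}N^{1/3}R_{1,2}\big)\big\ra .
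\]
\begin{enumerate}[label=(\alph*)]
\item $\mathsf M_N$ converges in law to $\fP^b$, for the weak topology on probability measures on $\R$.
\item If \ref{A4} holds, then $\mathcal W_p(\Law(\mathsf M_N),\Law(\fP^b))\to0$ for every $1\le p<\infty$.
\item For deterministic $u=u^{(N)}\in[-1,1]^N$, the following random variables are tight:
\[
N\Big\la\Big(\frac1N\sum_iu_i\sigma_i^1\sigma_i^2-\frac{(u,v)}{(\one,v)}R_{1,2}\Big)^2\Big\ra .
\]
\end{enumerate}
\end{thm}

For the SK model at $\beta=1$ we have $v=\one$ and $b=0$. Part (b) with $p=2$ is then \cite[Theorem 1.1(a)]{DH}, and part (b) likewise contains the limit theorem of \cite{Pei}. Part (c) says that, on the critical scale, the overlap on any macroscopic set of sites is a deterministic multiple of $R_{1,2}$.

For examples, split the sites into finitely many species with positive limiting proportions. Let $s(i)$ be the species of $i$, fix a symmetric irreducible nonnegative matrix $(\Gamma_{st})$, and write $\Gamma_{ij}=\Gamma_{s(i)s(j)}$. The theorem applies to each model below whenever $\beta=\beta_N$ converges to a positive finite limit and \ref{A2} holds.
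\begin{itemize}
\item \emph{Multi-species SK models:} $J_{ij}\sim\mathcal N(0,\beta^2\Gamma_{ij}/N)$. The matrix $(\Gamma_{st})$ need not be positive semidefinite. Here \ref{A4} holds.
\item \emph{Spin glasses on sparse block models:} $J_{ij}=\beta\xi_{ij}$ with probability $\Gamma_{ij}/N$, and $J_{ij}=0$ otherwise, where the $\xi_{ij}$ have a fixed symmetric law. Here \ref{A4} holds if this law has an exponential moment.
\item \emph{L\'evy spin glasses:} $J_{ij}=\beta(\Gamma_{ij}/N)^{1/\tau}\xi_{ij}$, where the $\xi_{ij}$ are symmetric with $\P(|\xi_{ij}|>x)=x^{-\tau}$ for $x\ge1$, and $0<\tau<2$. Only parts (a) and (c) apply.
\end{itemize}
No block structure is needed in the theorem itself. Condition \ref{A1} does exclude deterministic graphs of bounded degree, and we do not treat asymmetric coupling laws or external fields.

\begin{cor}\label{c:main}
Let $V^b$ be the second moment of $\fP^b$. Under \ref{A1}, \ref{A2} and \ref{A4},
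\[
\gamma_3^{2/3}\gamma_1^{-2}N^{2/3}\,\E\la R_{1,2}^2\ra\to\E V^b<\infty .
\]
In particular, consider the bipartite SK model with $\lfloor\rho N\rfloor$ sites on one side, $0<\rho<1$, and couplings $\mathcal N(0,\beta^2/N)$ between the two sides. At $\beta=(\rho(1-\rho))^{-1/4}$,
\[
\lim_{N\to\infty}N^{2/3}\,\E\la R_{1,2}^2\ra=\Big(\frac{s(1+s)}2\Big)^{2/3}\E V^0,\qquad s=2\sqrt{\rho(1-\rho)} .
\]
\end{cor}

We now recall the limiting object from \cite[\S1 and \S2]{DH}. Let $\chi_1<\chi_2<\cdots$ be the reflected $\mathsf{Airy}_1$ point process. Put $d_k=\chi_k-\chi_1$ and $t_k=(3\pi k/2)^{2/3}$. Almost surely $d_k/t_k\to1$, the limit $\Xi=\lim_k(\sum_{j=2}^kd_j^{-1}-\frac2\pi t_k^{1/2})$ exists, and
\begin{equation}\label{e:Psi}
\Psi(x)=\Xi+\frac1x+\sum_{k\ge2}\Big(\frac1{x+d_k}-\frac1{d_k}\Big)
\end{equation}
is a decreasing bijection from $(0,\infty)$ to $\R$.

\begin{dfn}\label{d:limit}
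Let $a$ be a positive nonincreasing sequence with $a_kt_k\to1$. For independent standard Gaussians $g_k$, let $p_{>n}$ be the density of $\sum_{k>n}a_k(g_k^2-1)$; it is bounded, continuous and positive. Let $\pi_a$ be the law of $g$ conditioned on $\sum_ka_k(g_k^2-1)=0$. That is, under $\pi_a$ the density of $(g_1,\ldots,g_n)$ relative to the standard Gaussian measure is
\begin{equation}\label{e:pin}
p_{>n}\Big(-\sum_{k\le n}a_k(g_k^2-1)\Big)\Big/p_{>0}(0).
\end{equation}
Let $\fP_a$ be the law of $\sum_ka_kg_kg'_k$ for independent $g,g'\sim\pi_a$. Finally, $\fP^b=\fP_a$ for the random sequence $a_k=(\Psi^{-1}(b)+d_k)^{-1}$.
\end{dfn}

\subsection{Related work}

The closest results are \cite{DH} and \cite{Pei}. The first rests on a comparison of the Ising and spherical SK models at $\beta=1$, introduced in \cite{DHfree} for the free energy. Cheng, Liu, Shao and Xu \cite{CLSX} extended the comparison of partition functions to $\beta=1+bN^{-1/3}\sqrt{\log N}$. They also proved universality of the free energy fluctuations when three moments of the couplings match the Gaussian ones and fourth moments are bounded on average. Pei uses a mixture interpolation and a fourth-order cancellation of Y.-T.~Chen \cite{Chen}. Both \cite{CLSX} and \cite{Pei} keep the variance profile constant, and their error bounds need $\E J_{ij}^4$ to be of order $N^{-2}$.

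Multi-species models were studied in \cite{BCMT}. Panchenko \cite{Pan} computed their free energy in the convex case, using a synchronization of the species overlaps. Theorem~\ref{t:main}(c) is a statement of this kind on the critical scale. Fluctuations are known for multi-species models in the replica symmetric regime \cite{DW}, and for the free energy of the bipartite spherical model at criticality \cite{CL}. The high temperature phases of the diluted model of Viana and Bray and of the L\'evy model are treated in \cite{GT} and \cite{CKS}. We are not aware of an earlier limit law for the critical overlap of an inhomogeneous Ising spin glass. For percolation, the analogous universality on inhomogeneous random graphs is proved in \cite{BBSW}.

\subsection{Proof ideas: planting and small powers}

Normalize the partition function $Z$ to have mean one. Under the planted law $Z\,d\P$, the information-percolation inequality of Abbe and Boix-Adser\`a \cite{AB} and Polyanskiy and Wu \cite{PW} bounds squared correlations by connection probabilities in a random graph with edge probabilities $p_{ij}$. By \ref{A2} this graph is critical, which gives $|R_{1,2}|\le N^{-1/3+o(1)}$ with very high planted probability.

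The planted law is asymptotically singular to the original one, so we weight the disorder by $Z^\alpha$ instead, with $\alpha=N^{-\eps}$. The overlap bound survives by Jensen's inequality. Our comparisons then show that $\E Z^\alpha\to1$, and the weight can be removed at the end.

\subsection{Proof ideas: changing the profile}

We reach the SK model in two steps. First we replace the couplings by Gaussians with the rank-one variances $\Lambda v_iv_j/N$. This changes their second moments, so the usual Lindeberg cancellation fails already at second order. However, the change in the profile annihilates $v$. A cavity argument shows that overlaps orthogonal to $v$, and four-replica overlaps, have size $N^{-1/2}$, and that their squares decorrelate from the critical overlap. This restores the cancellation.

Second, we replace sites. Adding a site of weight $y$ to a rank-one model changes our observables by $Ay^2+By^3+O(N^{-4/3+8\eps})$, where $A$ and $B$ vary slowly. So only $\sum v_i^2$ and $\sum v_i^3$ matter, and the rank-one model behaves as an SK model with $N/\gamma_3^2$ spins.

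\subsection{Organization}

We prove the planted bound in \S\ref{s:planted} and treat the SK model in the critical window in \S\ref{s:SK}. Sites are replaced in \S\ref{s:rankone}. The cavity estimates are in \S\ref{s:cavity}. In \S\ref{s:proof} we replace the couplings and prove Theorem~\ref{t:main}.

Throughout, $N$ is large, and $c,C$ are positive constants independent of $N$. We take $0<\eps\le1/200$ and write
\[
q=N^{-1/3+2\eps},\qquad \theta_{ij}=\tanh J_{ij},\qquad Z=2^{-N}\sum_\sigma\prod_{i<j}(1+\theta_{ij}\sigma_i\sigma_j).
\]
Thus $\E Z=1$. For a set $B$ of replica labels, let $\sigma_i^B=\prod_{\ell\in B}\sigma_i^\ell$ and $R_B(u)=\frac1N\sum_iu_i\sigma_i^B$. We abbreviate $R(u)=R_{\{1,2\}}(u)$ and $R=R(\one)$.

\section{A planted overlap bound}\label{s:planted}

In this section we prove the a priori estimate used in all later steps. We first note that if $|B|\ge2$ is even and $|u_i|\le u'_i$ for all $i$, then
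\begin{equation}\label{e:dom}
\la R_B(u)^{2k}\ra\le\la R_B(u')^{2k}\ra\le\la R(u')^{2k}\ra .
\end{equation}
Indeed, the left side is $N^{-2k}\sum u_{i_1}\cdots u_{i_{2k}}\la\sigma_{i_1}\cdots\sigma_{i_{2k}}\ra^{|B|}$.

\begin{ppn}\label{p:planted}
Consider at most $KN$ sites with independent symmetric couplings. Let $Z$ be normalized to have mean one as above, and let $R=\frac1N\sum_i\sigma_i^1\sigma_i^2$. Suppose that $p_{ij}\le K/N$, and that $Pv\le(1+KN^{-1/3})v$ entrywise for some vector $v$ with entries in $[1/K,K]$. Then for $x\ge0$,
\[
\E\big[Z\la\one\{N^{1/3}|R|>x\}\ra\big]\le2\exp(-cx^2/\log N).
\]
\end{ppn}

\begin{proof}
Let $\mathcal G$ be the random graph with independent edges of probabilities $p_{ij}$. Let $\mathcal C_i$ be the cluster of $i$, and $\tau_{ij}=\P(j\in\mathcal C_i)$.

\emph{Step 1: reduction to percolation} (following \cite{AB,PW}). Let $\varphi=\sigma_{i_1}\cdots\sigma_{i_{2k}}$. Fix an edge $ij$ and put $s=\sigma_i\sigma_j$. In the system without this edge, let $Z_0$ be the partition function, $m=\la s\ra$, $y=\la\varphi\ra$ and $u=\la\varphi(s-m)\ra$. As a function of $\theta=\theta_{ij}$,
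\[
Z\la\varphi\ra^2=Z_0\Big[y^2(1+\theta m)+2\theta yu+\frac{\theta^2u^2}{1+\theta m}\Big].
\]
By symmetry its mean over $\theta$ is at most $Z_0[y^2+p_{ij}u^2/(1-m^2)]$. Equality holds if $\theta$ equals each of $\pm1$ with probability $p_{ij}/2$ and vanishes otherwise. (If $|m|=1$ then $u=0$, and the last term is omitted. If $Z=0$, we read $Z\la\varphi\ra^2$ as $0$.)

Replace the edge laws by these three-point laws, one at a time. Given the resulting graph $\mathcal G$, the mean of $Z$ over the signs is one. When $Z>0$, $\la\varphi\ra^2$ is the indicator that each cluster contains an even number of $i_1,\ldots,i_{2k}$, counted with multiplicity. On this event the indices can be joined in pairs by edge-disjoint paths: take a pairing of least total length. The van den Berg--Kesten (BK) inequality gives
\begin{equation}\label{e:wick}
\E\big[Z\la(NR)^{2k}\ra\big]\le(2k-1)!!\Big(\sum_{i,j}\tau_{ij}\Big)^k .
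\end{equation}

\emph{Step 2: the susceptibility.} We use a ghost field, as in \cite{AiB}. Mark vertices independently with probability $1-e^{-h}$, where $h=N^{-2/3}$. Let $M_i=\E[1-e^{-h|\mathcal C_i|}]$ be the probability that $\mathcal C_i$ has a mark. Harris' inequality gives $1-M_i\ge e^{-h}\prod_j(1-p_{ij}M_j)$, so
\[
M_i+\tfrac12M_i^2\le h+(1+C/N)(PM)_i .
\]
Multiplying by $v_i$ and summing yields $\sum M_i^2\le CN^{1/3}+CN^{-1/3}\sum M_i$. By Cauchy--Schwarz, $\sum M_i\le CN^{2/3}$. Hence
\begin{equation}\label{e:trunc}
\sum_i\E\min(|\mathcal C_i|,N^{2/3})\le CN^{4/3}.
\end{equation}
It follows that for $k=\lceil C'N^{2/3}\rceil$, with $C'$ large, $\P(\max_i|\mathcal C_i|\ge k)\le k^{-1}\sum_i\P(|\mathcal C_i|\ge k)\le\frac12$.

We improve this by an argument of Hutchcroft \cite{Hut}. From a tree with at least $k$ edges one can detach a subtree with between $k$ and $2k$ edges, leaving a tree. So a cluster with more than $2jk$ vertices contains $j$ edge-disjoint trees with at least $k$ edges each. By the BK inequality, $\P(\max_i|\mathcal C_i|>2jk)\le2^{-j}$. Taking $j=\lceil3\log_2N\rceil$ and using \eqref{e:trunc}, we get $\sum_{i,j}\tau_{ij}\le CN^{4/3}\log N$. Now \eqref{e:wick} gives $\E[Z\la\exp(cN^{2/3}R^2/\log N)\ra]\le2$, and the claim follows.
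\end{proof}

Suppose that $0\le w(z)\le e^{2N^\eps}z^\alpha$ for some $\alpha\in[N^{-\eps},1]$. Since $x\le x^\alpha$ on $[0,1]$, Jensen's inequality gives
\[
\E\big[w(Z)\la\one\{|R|>q\}\ra\big]\le e^{2N^\eps}\Big(\E\big[Z\la\one\{|R|>q\}\ra\big]\Big)^\alpha\le e^{-N^{2\eps}}.
\]
Together with \eqref{e:dom}, this shows that for even $|B|\ge2$, $\|u\|_\infty\le C$ and $r\ge1$,
\begin{equation}\label{e:apriori}
\E\big[w(Z)\la|R_B(u)|^r\ra\big]\le C_r\,q^r\,(1+\E w(Z)).
\end{equation}

We say that a partition function $Z$ of mean one has \emph{property (L)} if $\P(\log Z<-N^\delta)=O(N^{-D})$ for all $\delta,D>0$. For $\alpha=N^{-\eps}$ we have $\E Z^{2\alpha}\le1$, so
\begin{equation}\label{e:untilt}
\E(Z^\alpha-1)^2\le2-2\E Z^\alpha,\qquad\text{which is $O(N^{-\eps/2})$ under (L).}
\end{equation}
Property (L) and Proposition~\ref{p:planted} together also give
\begin{equation}\label{e:rough}
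\E\la(N^{1/3}R)^{2k}\ra=O(N^\delta)\qquad\text{for all }k\text{ and }\delta>0.
\end{equation}

For a centered Gaussian Hamiltonian $H$, we also use the normalization $\hat Z$, defined as the uniform average of $e^{H}/\E e^{H}$. In the Ising case $\hat Z=YZ$, where $\E Y=1$ and $Y$ is proportional to $\prod\cosh J_{ij}$, times an independent factor if $H$ has a constant term. Tilting by $Y$ keeps the couplings independent and symmetric, with $p_{ij}\le\operatorname{Var}J_{ij}+(\operatorname{Var}J_{ij})^2$. So Proposition~\ref{p:planted} and \eqref{e:apriori} hold for $\hat Z$ when the variances satisfy the hypotheses on $P$. By Markov's inequality, (L) passes from $\hat Z$ to $Z$, and from $\hat Z$ with a constant term to $\hat Z$ without it. To prove (L) we use the following observation of Paouris and Valettas \cite{PV}.

\begin{lem}\label{l:ehrhard}
Let $F$ be a convex function of a Gaussian vector with $\E e^F=1$. If $\ell\ge2$ and $\P(F\ge-\ell)\ge\frac12$, then $\P(F<-\ell-t)\le\exp(-t^2/8\ell^2)$ for $t\ge0$.
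\end{lem}

\begin{proof}
Let $\Phi$ be the normal distribution function. By Ehrhard's inequality, $h(x)=\Phi^{-1}(\P(F<x))$ is concave. We have $h(-\ell)\le0$, and $h(\ell)\ge\Phi^{-1}(1-e^{-2})>1$ by Markov's inequality. Hence $h(-\ell-t)\le-t/2\ell$.
\end{proof}

\section{The SK model in the critical window}\label{s:SK}

In this section we extend the main theorem of \cite{DH} to the critical window. Let $W$ be a GOE matrix with off-diagonal variance $1/N$ and eigenvalues $\lambda_1\ge\cdots\ge\lambda_N$. Let $H(x)=\frac\beta2(Wx,x)$ and $Q=N^{1/3}R$. The superscript $\sph$ refers to the model on the sphere $\|x\|^2=N$.

\begin{ppn}\label{p:SK}
Suppose that $N^{1/3}(\beta-1)\to b$. In both the Ising and the spherical model, $\hat Z$ has property (L), $\sup_N\E\la Q^{2k}\ra<\infty$ for every $k$, and $\la\delta(Q)\ra$ converges in law to $\fP^b$.
\end{ppn}

\subsection{The spherical model}

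\emph{Property (L).} Let $\beta'=1+N^{-1/3}\sqrt{\log N}$. By \cite{JKOP}, the logarithm of the spherical partition function at $\beta'$, taken with respect to the uniform probability measure, is $N(\beta'-\frac12\log\beta'-\frac34)+O_\P(\log N)$. Hence $\log\hat Z^\sph_{\beta'}=O_\P(\log^{3/2}N)$. Realize $\beta'W$ as $\beta W$ plus an independent multiple of a GOE matrix. Then $\E[\hat Z^\sph_{\beta'}\mid W]=\hat Z^\sph_\beta$, and Markov's inequality gives
\begin{equation}\label{e:sphlower}
\P(\log\hat Z^\sph_\beta\ge-\log^2N)\to1 .
\end{equation}
Lemma~\ref{l:ehrhard} yields (L).

\emph{Convergence.} Put $d_{N,k}=N^{2/3}(\lambda_1-\lambda_k)$ and $\Xi_N=\sum_{k\ge2}d_{N,k}^{-1}-N^{1/3}$. We use two results of \cite{DH}.
\begin{enumerate}[label=(\roman*)]
\item (Proposition 4.1 and its proof.) The pair $(\Xi_N,(d_{N,k}^{-1})_{k\ge2})$ converges in law to $(\Xi,(d_k^{-1})_{k\ge2})$ in $\R\times\ell^2$. The set of pairs for which \eqref{e:Psi} has a positive zero $\Delta$ is open. On it, the map to $((\Delta+d_k)^{-1})_{k\ge1}\in\ell^2$ is continuous.
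\item (Lemmas 2.7 and 4.7.) For a finite positive vector $c$, let $\fP_c$ be the law of $(y^1,y^2)$, where $y^1,y^2$ are independent with density proportional to $\exp(-\frac12\sum y_k^2/c_k)$ on the sphere $\|y\|^2=\sum c_k$. If $c\to a$ in $\ell^2$, with $a$ as in Definition~\ref{d:limit}, then $\fP_c\to\fP_a$ in $\mathbb W_2$.
\end{enumerate}
Let $y=\beta^{1/2}N^{-1/3}x$, written in an eigenbasis of $W$. Then $\beta Q=(y^1,y^2)$. The vector $y$ lies on the sphere $\|y\|^2=S:=\beta N^{1/3}$ and has density proportional to $\exp(-\frac12\sum(\Delta+d_{N,k})y_k^2)$, for any $\Delta$. Choose $\Delta>0$ so that $c_k=(\Delta+d_{N,k})^{-1}$ sums to $S$. This says that $\Delta$ is the zero of \eqref{e:Psi} for the data $\Xi_N-N^{1/3}(\beta-1)$ and $(d_{N,k})$. By (i) and (ii), $\la\delta(Q)\ra^\sph$ converges in law to $\fP^b$.

\emph{Moments.} Let
\[
\Omega=1+\sum_k(1+d_{N,k})^{-2}+\Big|\sum_k(1+d_{N,k})^{-1}-S\Big| .
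\]
Put $\chi_{N,k}=N^{2/3}(2-\lambda_k)$ and $\Upsilon=\sum_k(\chi_{N,k}+\mathrm i)^{-1}-N^{1/3}$. All moments of $\chi_{N,1}$ are bounded in $N$ \cite{LR}. The same holds for $\Upsilon$, by the local law \cite[Theorem 1.1]{BMP} at $z=2+\mathrm iN^{-2/3}$, which says that the empirical and semicircle Stieltjes transforms at $z$ differ by $O(N^{-1/3})$ in every $L^r$. We have $\sum_k|\chi_{N,k}+\mathrm i|^{-2}\le|\Upsilon|$ and $|\chi_{N,k}+\mathrm i|\le(3+|\chi_{N,1}|)(1+d_{N,k})$. Therefore $\Omega\le C(1+|\Upsilon|)(3+|\chi_{N,1}|)^2$, and all moments of $\Omega$ are bounded.

Now fix $W$. Choose $\Delta\ge1$ so that $c_k=(\Delta+d_{N,k})^{-1}$ satisfies $0\le S-\sum c_k\le\Omega$. (Start at $\Delta=1$, and increase $\Delta$ if the difference is negative.) The law of $y_1^2$ is that of $V=S-\sum_{k\ge2}c_kg_k^2$, reweighted by $V^{-1/2}e^{-\Delta V/2}\one\{V>0\}$. We have $0<\E V\le2\Omega$ and $\|V\|_r\le C_r\Omega$. Also $\P(V\ge\E V)\ge c$, because the fourth central moment of $V$ is at most $C(\operatorname{Var}V)^2$. So $\P(0<V\le C\Omega)\ge c/2$. The weight is decreasing on $(0,\infty)$, and hence
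\[
\la y_1^{2r}\ra^\sph\le(C\Omega)^r+\frac2c\,\E|V|^r\le C_r\Omega^r .
\]
Given $y_1^2+y_k^2=\varrho^2$ and the other coordinates, the angle $\phi$ of $(y_1,y_k)$ has density proportional to $\exp(-\frac12d_{N,k}\varrho^2\sin^2\phi)$. This gives
\[
\la y_k^{2r}\ra^\sph\le\min\big(\la y_1^{2r}\ra^\sph,\,C_rd_{N,k}^{-r}\big)\le C_r\Omega^r(1+d_{N,k})^{-r}.
\]
The signs of the $y_k$ are independent of their moduli and uniform. By the Khintchine and Minkowski inequalities, $(\la(y^1,y^2)^{2r}\ra^\sph)^{1/r}\le C_r\sum_k(\la y_k^{2r}\ra^\sph)^{2/r}\le C_r\Omega^3$. This proves the spherical case.

\subsection{Sphere-to-cube comparison}

We follow the second moment method and the Hilbert space embedding of \cite{DHfree,DH}, with a truncation supplied by Proposition~\ref{p:planted}. Let $X=\hat Z/\hat Z^\sph$, $t_*=N^{-1/3+1/24}$, and
\[
\cA=\big\{\la\one\{|R|>t_*\}\ra\le e^{-N^{1/24}}\big\},\qquad \cS=\{\log\hat Z^\sph\ge-N^{1/48}\}.
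\]
Proposition~\ref{p:planted} gives $\E[X\one_{\cA^c\cap\cS}]\le\exp(-N^{1/24})$.

Write $W=O\operatorname{diag}(\lambda)O^\top$ with $O$ Haar distributed, and let $\E_O$ be the expectation given the eigenvalues. For $x,x'$ on the sphere with overlap $t$, set
\[
I(t)=\E_O\big[e^{H(x)+H(x')}\big]\Big/\Big(\int e^H\Big)^2,
\]
where the integral is over the uniform probability measure on the sphere. There are orthogonal points $z,z'$ on the sphere with $H(x)+H(x')=(1+t)H(z)+(1-t)H(z')$. So $I$ is convex and even, and therefore nondecreasing in $|t|$.

Let $p(t)$ and $\varrho(t)$ be the mass function and the density of the overlap of two uniform points of the cube and of the sphere. Then $\varrho I$ is the density of $R$ under $\la\cdot\ra^\sph$; in particular $I(0)\le1$. By Stirling's formula, $p(t)=(1+O(N^{-1/6}))\frac2N\varrho(t')$ whenever $t$ is a possible overlap on the cube, $|t|\le t_*$ and $|t'-t|\le2/N$. Fix $l\ge0$, and put $\mathsf m=\la Q^{2l}\ra$ and $\mathsf m^\sph=\la Q^{2l}\ra^\sph$. Compare each $t\ne0$ with the adjacent interval of length $2/N$ on the side away from $0$, and use $p(0)\le CN^{-1/2}$. This gives
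\[
\E_O\big[X^2\la Q^{2l}\one\{|R|\le t_*\}\ra\big]=\sum_{|t|\le t_*}p(t)I(t)(N^{1/3}t)^{2l}\le(1+CN^{-1/6})\mathsf m^\sph+CN^{-1/2}.
\]
The case $l=0$ shows that $\E_O[X^2\one_\cA]\le C$. By the definition of $\cA$,
\[
\E_O[X^2\mathsf m\one_\cA]\le\mathsf m^\sph+CN^{-1/6}(1+\mathsf m^\sph).
\]

Let $\varphi(x)=N^{-2l/3}(O^\top x)^{\otimes2l}$, $\xi=X\la\varphi\ra$ and $\xi^\sph=\la\varphi\ra^\sph$. Then $\|\xi\|^2=X^2\mathsf m$ and $\|\xi^\sph\|^2=\mathsf m^\sph$. Moreover $\xi^\sph=\E_O\xi$ and $\|\varphi\|^2=N^{2l/3}$. Hence
\[
\E_O\|\xi\one_\cA-\xi^\sph\|^2\le\E_O[X^2\mathsf m\one_\cA]-\mathsf m^\sph+2N^{2l/3}\E_O[X\one_{\cA^c}].
\]
The event $\cS$ depends only on the eigenvalues, so
\begin{equation}\label{e:cube}
\E\Big[\one_\cS\big(X\one_\cA\sqrt{\mathsf m}-\sqrt{\mathsf m^\sph}\big)^2\Big]\le CN^{-1/6}.
\end{equation}

Take $l=0$. We find that $X\to1$ in probability, and that $\mathcal E=\cS\cap\{X\one_\cA\ge\frac12\}$ has probability $1-O(N^{-1/6})$. By \eqref{e:sphlower} and Lemma~\ref{l:ehrhard}, $\hat Z$ has property (L). For general $l$, \eqref{e:cube} gives $\E[\mathsf m\one_{\mathcal E}]\le C$. By \eqref{e:rough} and Cauchy--Schwarz, $\E[\mathsf m\one_{\mathcal E^c}]\to0$. So the Ising moments are bounded.

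It also follows from \eqref{e:cube} that $\mathsf m-\mathsf m^\sph\to0$ in probability, and the odd moments vanish in both models. Thus the quenched Ising moments converge jointly in law to those of $\fP^b$. It remains to see that $\fP_a$ is determined by its moments. By \eqref{e:pin}, the laws of $(g_1,g_2,g_3)$ and of $(g_4,\ldots,g_n)$ under $\pi_a$ have densities relative to the Gaussian measure that are bounded uniformly in $n$. For the second law we use that $\sum_{k\le3}a_kg_k^2$ has a bounded density. By Cauchy--Schwarz and Fatou's lemma, $\int e^{tx}\,d\fP_a<\infty$ for $|t|<1/(2a_1)$. This completes the proof of Proposition~\ref{p:SK}.\qed

\section{Rank-one profiles}\label{s:rankone}

From now on $\Lambda$, $v$ and $\gamma_3$ are those of Theorem~\ref{t:main}, and $Q_{\ell,\ell'}=\gamma_3^{1/3}N^{1/3}R_{\{\ell,\ell'\}}(v)$. A \emph{test function} is a product
\begin{equation}\label{e:test}
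f=\prod_{r=1}^k\phi_r(Q_{2r-1,2r}),\qquad\|\phi_r\|_{C^4}\le1 .
\end{equation}
The \emph{reference model} has couplings $J_{ij}\sim\mathcal N(0,\Lambda v_iv_j/N)$, and we write $\E_0$ for its expectation. In this section we compare it with the SK model on $N'=\lfloor N/\gamma_3^2\rfloor$ sites with $\beta^2=\Lambda\gamma_3^2N'/N$. We write $\E_{\mathsf{SK}}$ for the latter model, and in it we read $Q_{\ell,\ell'}$ as $N'^{1/3}$ times the usual overlap. By \ref{A2}, $N'^{1/3}(\beta-1)\to b$.

\begin{ppn}\label{p:rankone}
In the reference model, $Z$ has property (L). There is an absolute constant $c>0$ such that $|\E_0\la f\ra-\E_{\mathsf{SK}}\la f\ra|\le C_kN^{-c}$ for all test functions.
\end{ppn}

\begin{proof}
For a list $\by$ of nonnegative weights, consider the model with $J_{ij}\sim\mathcal N(0,y_iy_j/N)$. Put $S_{\ell,\ell'}=\frac1N\sum_iy_i\sigma_i^\ell\sigma_i^{\ell'}$, and evaluate $f$ at $Q_{\ell,\ell'}=\gamma_3^{1/3}\Lambda^{-1/2}N^{1/3}S_{\ell,\ell'}$. Let $\alpha=N^{-\eps}$ and $\nu_\by(f)=\E[\hat Z^\alpha\la f\ra]$.

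The reference model is $\by=\sqrt\Lambda\,v$. The SK model consists of $N'$ weights $y_*=\sqrt\Lambda\,\gamma_3$, and there the two definitions of $Q_{\ell,\ell'}$ agree up to a factor $1+O(1/N)$. For these two lists, the sums $\sum y_i^2$ differ by $O(1)$, and so do the sums $\sum y_i^3$.

We pass from the first list to the second by deleting the $N$ old sites and inserting the $N'$ new ones. Steinitz's lemma \cite{GS} says that bounded vectors in $\R^2$ with sum zero can be ordered so that all partial sums are bounded. So we can order these operations so that $\sum y_i^2$ and $\sum y_i^3$ always stay within $O(1)$ of their initial values. Proposition~\ref{p:planted} applies to each intermediate list, with $\by$ in the role of $v$. It still applies if one weight is decreased.

Consider adding a site of weight $s$, with spin $\tau$, to a list $\by$. Denote the resulting functional by $\nu_s$, and put $\rho_{\ell,\ell'}=\tau^\ell\tau^{\ell'}S_{\ell,\ell'}$, where $S_{\ell,\ell'}$ does not include the new site. Let $F$ be a function of $s$ and $n$ replicas. Gaussian integration by parts along Talagrand's cavity path \cite{Tal} gives
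\begin{align*}
\frac d{ds}\nu_s(F)={}&\nu_s(\partial_sF)+\sum_{\ell<\ell'\le n}\nu_s(F\rho_{\ell,\ell'})-(n-\alpha)\sum_{\ell\le n}\nu_s(F\rho_{\ell,n+1})\\
&+\tfrac12(n-\alpha)(n+1-\alpha)\,\nu_s(F\rho_{n+1,n+2}).
\end{align*}
Take for $F$ the function $f$, evaluated at the overlaps $S_{\ell,\ell'}+s\tau^\ell\tau^{\ell'}/N$. Each derivative either adds a factor $\rho_{\ell,\ell'}$, or differentiates a $\phi_r$ and adds a factor $O(N^{-2/3})\tau^\ell\tau^{\ell'}$. By \eqref{e:apriori}, the $j$-th derivative is $O(q^j)$ for $j\le4$. At $s=0$ the spins $\tau^\ell$ are independent and uniform, so the first derivative vanishes. Therefore
\[
\nu_{\by\cup\{s\}}(f)-\nu_\by(f)=s^2\nu_\by(f_2)+s^3\nu_\by(f_3)+O(q^4).
\]
Here $f_j$ is a function of the overlaps whose form does not depend on $\by$. It is a bounded linear combination of terms $N^{-2i/3}(\partial^if)\prod S_{\ell,\ell'}$ with $j-i$ overlap factors, where $\partial$ denotes differentiation in the variables $Q_{\ell,\ell'}$. In particular $\nu_\by(f_j)=O(q^j)$.

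Apply the same formula to $f_2$ and $f_3$. A derivative may now also replace a factor $S_{\ell,\ell'}$ by $\tau^\ell\tau^{\ell'}/N$, which again gains a factor $q$. Expanding $\nu_s(f_2)$ to second order, with vanishing first derivative at $0$, and $\nu_s(f_3)$ to first order, we get
\[
\nu_{\by\cup\{s\}}(f_j)-\nu_\by(f_j)=O(q^4),\qquad j=2,3 .
\]
Now sum over the at most $2N$ operations. The partial sums of $\pm s^2$ and of $\pm s^3$ are bounded. Summation by parts shows that the total change in $\nu_\by(f)$ is $O(Nq^4+q^2)=O(N^{-1/4})$.

Take $f=1$. By Proposition~\ref{p:SK} and \eqref{e:untilt}, $\hat Z^\alpha\to1$ in probability in the reference model. So $\P(\log\hat Z\ge-N^\eps)\to1$. Since $\eps$ can be arbitrarily small, Lemma~\ref{l:ehrhard} gives (L) for $\hat Z$, and hence for $Z$. Finally fix $\eps=1/200$ and remove the weights $\hat Z^\alpha$ in both models by \eqref{e:untilt}.
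\end{proof}

\section{Cavity estimates}\label{s:cavity}

In this section we control four-replica overlaps, and overlaps orthogonal to $v$. The couplings are independent and symmetric. Let $P_4=(\E\theta_{ij}^4)$, with zero diagonal. Let $P_2$ have off-diagonal entries $\E\theta_{ij}^2$ and some nonnegative diagonal. Set $V_2=v^\perp$ and $V_4=\R^N$. We assume, for a constant $K$, that $1/K\le v_i\le K$ and
\begin{equation}\label{e:class}
(P_2)_{ij}\le\frac KN,\qquad P_2v=\Lambda v,\qquad\Lambda\le1+KN^{-1/3},\qquad P_k\preceq\Big(1-\frac1K\Big)I\ \text{ on }V_k\quad(k=2,4).
\end{equation}
We fix a positive $C^2$ weight $w$ such that, for some $\eta\in[0,1]$ and $\alpha\in[N^{-\eps},1]$,
\begin{equation}\label{e:weight}
-\eta\le\frac{zw'(z)}{w(z)}\le2,\qquad|z^2w''(z)|\le Kw(z),\qquad w(z)\le e^{2N^\eps}z^\alpha,\qquad \E[(\cosh J_{ij})^{20\eta}-1]\le\frac KN .
\end{equation}
The last condition is empty when $\eta=0$. Define
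\[
\nu(g)=\frac{\E[w(Z)\la g\ra]}{1+\E w(Z)},\qquad\|g\|_r=\nu(|g|^r)^{1/r}.
\]
By \eqref{e:apriori}, $\|R_B(u)\|_r\le C_rq$ for bounded $u$ and even $|B|\ge2$.

For an edge $e=ij$, a superscript $e$ refers to the system with $\theta_{ij}=0$, and $s_e^B=\sigma_i^B\sigma_j^B$. In the definition of $\nu^e$ we keep the denominator of $\nu$. Call a function $f$ of a fixed number of replicas \emph{slow} if $|f|\le C$, and if changing the spins at one site changes $f$ by at most $CN^{-2/3}$. Test functions are slow.

\begin{ppn}\label{p:cavity}
Let $k\in\{2,4\}$ and $|B|=k$.
\begin{enumerate}[label=(\alph*)]
\item If $u\in V_k$ and $\|u\|_\infty\le1$, then $\nu(R_B(u)^2)\le C/N$.
\item Let $G$ be a symmetric matrix with entries $O(1/N)$ and columns in $V_k$. There is a number $c_{G,k}=O(1)$, independent of $f$ and $B$, such that for every slow $f$,
\[
\sum_{e}G_e\,\nu^e(fs_e^B)=c_{G,k}\,\nu(f)+O(N^{-1/8}).
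\]
\end{enumerate}
\end{ppn}

\subsection{Removing a site}

Fix a site $i$. For a nonempty set $A$ of even size, let $r_A=\sum_{j\ne i}\E[\theta_{ij}^{|A|}]\,\sigma_j^A$. Put $x=\nu(R_{\{1,2,3,4\}}(\one)^2)$. By \eqref{e:dom}, $x\le Cq^2$.

\begin{lem}\label{l:site}
Let $g$ be a function of $n\ge2$ replicas that does not depend on the spins at $i$. Let $B\subseteq[n]$ be nonempty and of even size. Then
\[
\big|\nu\big(g\,(\sigma_i^B-r_B)\big)\big|\le Cq^2\|g\|_2+C\|g\|_{20}\,(x+q^3)^{9/10}.
\]
\end{lem}

\begin{proof}
A subscript $-$ refers to the system without site $i$, and $\nu_-$ has the same denominator as $\nu$. Let $\E_i$ be the expectation over the couplings at $i$, and $\Av$ the uniform average over the spins $\sigma_i^\ell$. Set
\[
\cK^\ell=\prod_{j\ne i}(1+\theta_{ij}\sigma_i^\ell\sigma_j^\ell),\qquad D=\frac Z{Z_-}=\la\Av\cK^1\ra_-,\qquad h(D)=\frac{w(Z_-D)}{w(Z_-)D^n}.
\]
For any function $F$ of $n$ replicas,
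\begin{equation}\label{e:cav}
w(Z)\la F\ra=w(Z_-)\,h(D)\,\Big\la\Av F\prod_{\ell\le n}\cK^\ell\Big\ra_- .
\end{equation}
By \eqref{e:weight}, $h'(1)=O(1)$, and for all $D>0$,
\begin{equation}\label{e:h}
h(D)\one\{D\ge\tfrac12\}=1+h'(1)(D-1)+O((D-1)^2).
\end{equation}

\emph{Step 1: nonnegative functions.} Let $\Pi=\prod_{j}\cosh J_{ij}$. Since $\Av\cK^\ell=\Pi^{-1}\cosh(\sum_jJ_{ij}\sigma_j^\ell)$, we have $\Av\cK^\ell\ge\Pi^{-1}$ and $D\ge\Pi^{-1}$. With probability at least $c$, all $|\theta_{ij}|\le\frac12$, and then $\log\Pi\le\sum_j\theta_{ij}^2$. Also $\E_iD=1$. By Markov's inequality, $\Pi\le C$ and $D\le C$ with $\E_i$-probability at least $c/2$. So \eqref{e:cav} gives
\begin{equation}\label{e:pos}
\nu_-(F)\le C\nu(F)\qquad\text{for $F\ge0$ not depending on the spins at $i$.}
\end{equation}

\emph{Step 2: expansion.} Let $\rho=N^{-1/3}+\max_{A\subseteq[n+2]}|r_A|$. Then $\rho\le C$ and $\|\rho\|_r\le C_rq$. For $I\subseteq[n+2]$, with sums over nonempty even $A\subseteq I$,
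\[
\E_i\prod_{\ell\in I}\cK^\ell=\prod_{j\ne i}\Big(1+\sum_A\E[\theta_{ij}^{|A|}]\sigma_i^A\sigma_j^A\Big)=\exp\Big(\sum_A\sigma_i^Ar_A\Big)+O(1/N).
\]
Put $Y=\sigma_i^B-r_B$. Expanding the exponential, we obtain
\begin{equation}\label{e:exp}
\Av\E_i\prod_{\ell\in I}\cK^\ell=1+\frac12\sum_Ar_A^2+O(\rho^3),\qquad\Av\E_i\Big[Y\prod_{\ell\in I}\cK^\ell\Big]=O(\rho^2)\quad\text{if }B\subseteq I .
\end{equation}

Insert \eqref{e:h} into \eqref{e:cav} with $F=gY$, and represent the powers of $D$ by the replicas $n+1$ and $n+2$. After taking $\E_i$, the first two terms of \eqref{e:h} contribute $O(w(Z_-)\la|g|\rho^2\ra_-)$, by the second formula in \eqref{e:exp}. Since $\cK^\ell\ge0$ and $|Y|\le C$, the third contributes at most
\[
Cw(Z_-)\Big\la|g|\Av\E_i\Big[(\cK^{n+1}-1)(\cK^{n+2}-1)\prod_{\ell\le n}\cK^\ell\Big]\Big\ra_- .
\]
By the first formula in \eqref{e:exp}, this has the same order. Using \eqref{e:pos},
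\[
|\nu(gY\one\{D\ge\tfrac12\})|\le C\nu(|g|\rho^2)\le Cq^2\|g\|_2 .
\]

\emph{Step 3: small $D$.} Expand $\prod_{\ell\le4}(\cK^\ell-1)$ and use \eqref{e:exp}. The constants and the terms with $|A|=2$ cancel, so
\[
\E_i(D-1)^4=\tfrac12\la r_{\{1,2,3,4\}}^2\ra_-+O(\la\rho^3\ra_-).
\]
By \eqref{e:pos} and \eqref{e:dom}, $\nu_-(\E_i\one\{D<\frac12\})\le C(x+q^3)$. When $D<1$ we have $w(Z)\le w(Z_-)\Pi^\eta$, and $\E\Pi^{20\eta}\le e^K$. H\"older's inequality gives $\nu(\one\{D<\frac12\})\le C(x+q^3)^{19/20}$. A second application gives $|\nu(gY\one\{D<\frac12\})|\le C\|g\|_{20}(x+q^3)^{9/10}$.
\end{proof}

\subsection{Quadratic forms}

Let $|B|=k\in\{2,4\}$ and $\bs=(\sigma_i^B)_{i\le N}$. Let $y$ be the supremum of $\nu(R_B(u)^2)$ over both values of $k$ and all $u\in V_k$ with $\|u\|_\infty\le1$. Thus $x\le y$.

Let $A$ be a matrix with entries $O(1/N)$ and rows in $V_k$, and let $f$ be slow. We claim that
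\begin{equation}\label{e:quad}
\Big|\nu\big(f\cdot((I-P_k)\bs,A\bs)\big)-\nu(f)\Tr A\Big|\le CN\big[q^2\sqrt y+q(y+q^3)^{9/10}\big]+Cq .
\end{equation}
Consider the $i$-th term of the inner product. We have $((I-P_k)\bs)_i=\sigma_i^B-r_B+O(1/N)$. Write $(A\bs)_i=A_{ii}\sigma_i^B+L_i$. Then $L_i$ does not depend on the spins at $i$, $\|L_i\|_2\le C(\sqrt y+1/N)$, and $\|L_i\|_{20}\le Cq$. The part $A_{ii}\sigma_i^B$ contributes $A_{ii}\nu(f)+O(q/N)$. In the remaining part, drop the $O(1/N)$ and replace $f$ by the function $f_i$ obtained by setting the spins at $i$ to $1$. This costs $O(N^{-2/3}\|L_i\|_2)$. Lemma~\ref{l:site} with $g=f_iL_i$ now proves \eqref{e:quad}.

\begin{proof}[Proof of Proposition~\ref{p:cavity}(a)]
For $u\in V_k$, let $u'=(I-P_k)^{-1}u\in V_k$. By \eqref{e:class}, $\|u'\|_2\le K\|u\|_2$. Since $u'=u+P_ku'$ and $P_k$ has entries $O(1/N)$,
\begin{equation}\label{e:inv}
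\|u'\|_\infty\le C\|u\|_\infty .
\end{equation}
Take $f=1$ and $A=u'u^\top/N$ in \eqref{e:quad}. The quadratic form equals $NR_B(u)^2$, and $\Tr A=O(1)$. Taking the supremum over $u$ and $k$,
\[
y\le C/N+Cq^2\sqrt y+Cq(y+q^3)^{9/10}.
\]
By Young's inequality, $y\le C(N^{-1}+q^{3.7})\le C/N$, where we used $\eps\le1/200$.
\end{proof}

With $y\le C/N$, the right side of \eqref{e:quad} is $O(N^{1/2}q^2+Nq^{3.7})=O(N^{-1/8})$. For $G$ as in part (b), let $A=(I-P_k)^{-1}G$. Its entries are $O(1/N)$ by \eqref{e:inv}. Its rows lie in $V_k$, because $Gv=0$ when $k=2$. Hence
\begin{equation}\label{e:full}
\sum_eG_e\,\nu(fs_e^B)=\tfrac12(\Tr A-\Tr G)\,\nu(f)+O(N^{-1/8}).
\end{equation}

\subsection{Removing an edge}

\begin{proof}[Proof of Proposition~\ref{p:cavity}(b)]
Fix $e=ij$, and write $\theta=\theta_{ij}$, $J=J_{ij}$, $s=\sigma_i\sigma_j$ and $m=\la s\ra^e$. With probability at least $\frac12$ we have $|\theta|\le\frac12$, and then the edge changes $w(Z)$ and the Gibbs weights by bounded factors. So $\nu^e(F)\le C\nu(F)$ for $F\ge0$. In particular $\nu^e$ obeys the same overlap bounds as $\nu$.

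The proof of Lemma~\ref{l:site} used only these bounds, \eqref{e:weight} and $\E\theta_{ij}^2\le K/N$. It therefore applies to $\nu^e$. For a nonempty even set $A$, take $g=f_i\sigma_j^A$ there and use $x\le Cq^2$. This gives
\begin{equation}\label{e:small}
|\nu^e(fs^A)|\le Cq,\qquad\text{and in particular}\qquad\nu^e(|m|)\le Cq^{1/2}.
\end{equation}

Let $F$ be a bounded function of $n\ge2$ replicas. Put $D=1+\theta m$, and define $h$ as before with $Z^e$ in place of $Z_-$. Then
\[
w(Z)\la F\ra=w(Z^e)\,h(D)\,\Big\la F\prod_{\ell\le n}(1+\theta s^\ell)\Big\ra^e .
\]
If $D<\frac12$, the left side is $O(w(Z^e)\theta^2m^2\cosh^{2\eta}J)$, because $D^{-1}\le2\cosh^2J$. Also $\E[\theta^2\cosh^{2\eta}J]\le2K/N$. Using \eqref{e:h} and the symmetry of $\theta$, we get
\[
\nu(F)=\sum_{A\subseteq[n],\ |A|\text{ even}}\E[\theta^{|A|}]\,\nu^e(Fs^A)+O\big(N^{-1}\nu^e(|m|)\big).
\]
Apply this to $F=f$ and to $F=fs^B$. By \eqref{e:small}, only the terms $A=\emptyset$ and, in the second case, $A=B$ can exceed $O(N^{-9/8})$. So $\nu(f)=\nu^e(f)+O(N^{-9/8})$ and
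\[
\nu^e(fs^B)=\nu(fs^B)-\E[\theta^k]\,\nu(f)+O(N^{-9/8}).
\]
Multiply by $G_e$, sum over $e$, and use \eqref{e:full}.
\end{proof}

\section{Identification of the overlap distribution}\label{s:proof}

In this section we assume \ref{A1}--\ref{A3} and prove Theorem~\ref{t:main}. Let $\pi_e^1$ and $\pi_e^0$ be the laws of $\theta_e$ in the given model and in the reference model. As in \cite{Pei}, let $\E_t$ refer to independent edges with laws $t\pi_e^1+(1-t)\pi_e^0$.

We first check \eqref{e:class}, uniformly in $t$. The off-diagonal entries of the reference profile are $\Lambda v_iv_j/N-O(N^{-2})$, with a nonnegative correction. Complete them to a matrix $P^0$ by choosing the diagonal so that $P^0v=\Lambda v$. The diagonal entries lie in $[0,C/N]$, and $\|P^0-\Lambda vv^\top/N\|\le C/N$. So $P_2=tP+(1-t)P^0$ has the required properties. Next, for $T$ large enough, \ref{A3} gives in the given model
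\[
\sum_j\E[\theta_{ij}^2-\theta_{ij}^4]\,v_j\ge\frac1{\cosh^2T}\sum_j\big(p_{ij}-\P(|J_{ij}|>T)\big)v_j\ge\frac{v_i}{2\cosh^2T}.
\]
Thus $P_4v\le(1-c)v$ at $t=1$. The same is clear at $t=0$, and so holds for all $t$. As $P_4$ is nonnegative and $v$ is positive, $\|P_4\|\le1-c$.

Let $G=P-P^0$, so that $Gv=0$. For a bounded smooth function $F$ of the $\theta_e$, let $F_e(\theta)$ be its value when $\theta_e=\theta$. Put
\[
\mathcal R_e(\theta)=\tfrac12\big(F_e(\theta)+F_e(-\theta)\big)-F_e(0)-\tfrac12\theta^2F_e''(0).
\]
By the symmetry of the edge laws,
\begin{equation}\label{e:interp}
\frac d{dt}\E_tF=\frac12\sum_eG_e\,\E_tF_e''(0)+\sum_e\E_t\int\mathcal R_e\,d(\pi_e^1-\pi_e^0).
\end{equation}
For a given edge $e=ij$, we write $s=\sigma_i\sigma_j$ and $m=\la s\ra^e$.

\subsection{Replacing the couplings}

\begin{ppn}\label{p:edge}
Let $\alpha=N^{-\eps}$, $0<\kappa\le\frac12$, and let $f$ be a test function \eqref{e:test}. Then
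\[
\big|\E_1[Z^\alpha\la f\ra]-\E_0[Z^\alpha\la f\ra]\big|\le C_k\Big(\kappa^{-12}\alpha+N\max_e\pi^1_e(|\theta|>1-\kappa)\Big).
\]
\end{ppn}

\begin{proof}
We apply \eqref{e:interp} to $F=Z^\alpha\la f\ra$, and Proposition~\ref{p:cavity} with $w(z)=z^\alpha$ and $\eta=0$. Here $1\le1+\E_tw(Z)\le2$.

\emph{The second-order term.} With $n=2k$ we have $F_e(\theta)=(Z^e)^\alpha(1+\theta m)^{\alpha-n}\la f\prod_{\ell\le n}(1+\theta s^\ell)\ra^e$. Represent the powers of $m$ by new replicas. Then $\frac12F_e''(0)$ is a bounded linear combination of terms $(Z^e)^\alpha\la fs^B\ra^e$ with $|B|=2$. The coefficients sum to $\binom\alpha2$, as one sees by setting $m$, $f$ and all $s^\ell$ equal to $1$. By Proposition~\ref{p:cavity}(b), the first sum in \eqref{e:interp} is $O(\alpha+N^{-1/8})$.

\emph{The remainder.} Let $\tau=\theta/(1+\theta m)$. The edge multiplies the Gibbs measure by $1+\tau(s-m)$, so
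\[
F_e(\theta)=(Z^e)^\alpha(1+\theta m)^\alpha\prod_{r\le k}\big(\la\phi_r(Q_{1,2})\ra^e+2\tau u_r+\tau^2u'_r\big),
\]
where
\[
u_r=\la\phi_r(Q_{1,2})(s^1-s^3)\ra^e,\qquad u'_r=\la\phi_r(Q_{1,2})(s^1-s^3)(s^2-s^4)\ra^e .
\]
Put $U=\max_r(|u_r|+|u'_r|^{1/2})$. Each of $u_r^4$ and $(u'_r)^2$ is a signed sum of sixteen terms $\la\tilde fs^B\ra^e$. In each sum the terms have $|B|=4$ and a common slow function $\tilde f$, and the signs add up to zero. Proposition~\ref{p:cavity}(b), for the matrix $\one\one^\top/N$, therefore gives
\begin{equation}\label{e:Um}
\frac1N\sum_e\E_t[(Z^e)^\alpha U^4]\le CN^{-1/8},\qquad\frac1N\sum_e\E_t[(Z^e)^\alpha m^4]\le C .
\end{equation}

Suppose that $1+\theta m\ge\kappa$. The $j$-th derivative of $\tau$ in $\theta$ is $O(|m|^{j-1}\kappa^{-j-1})$. The $j$-th derivative in $\tau$ of the product over $r$ is $O((U/\kappa)^j)$. For $j\ge1$, the $j$-th derivative of $(1+\theta m)^\alpha$ is $O(\alpha|m|^j\kappa^{-j})$. Hence
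\[
|F_e^{(4)}(\theta)|\le C\kappa^{-12}(Z^e)^\alpha\big(\alpha m^4+U(U+|m|)^3\big).
\]
For $|\theta|\le1-\kappa$, Taylor's theorem bounds $|\mathcal R_e(\theta)|$ by $\theta^4$ times the right side. For any $\theta$ we also have $|\mathcal R_e(\theta)|\le C(Z^e)^\alpha(m^4+U^4)$. If $|m|\le\frac12$, this follows from the same estimate with $\kappa=\frac12$. If $|m|>\frac12$, it holds because $F_e$ and $F_e''(0)$ are $O((Z^e)^\alpha)$.

Now use $\int\theta^4\,d\pi_e^i\le C/N$, \eqref{e:Um} and H\"older's inequality. The second sum in \eqref{e:interp} is at most
\[
C\kappa^{-12}(\alpha+N^{-1/32})+CN\max_e(\pi_e^0+\pi_e^1)(|\theta|>1-\kappa).
\]
The Gaussian probability is $O(e^{-cN})$, and $N^{-1/32}\le\alpha$. Integrating over $t$ completes the proof.
\end{proof}

\subsection{The lower tail of the partition function}

\begin{ppn}\label{p:lower}
Under \ref{A4}, the partition function of the given model has property (L).
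\end{ppn}

\begin{proof}
Let $\eta=\min(1,\zeta/20)$, $z_0=e^{-N^\eps}$, and
\[
\mathsf W(z)=(z+z_0)^{-\eta},\qquad w(z)=z^2(z+z_0)^{-2-\eta}\le\mathsf W(z).
\]
The weight $w$ satisfies \eqref{e:weight} with $\alpha=1$, for every $t$. Apply \eqref{e:interp} to $F=\mathsf W(Z)$. Then $F_e(\theta)=\mathsf W(Z^e(1+\theta m))$ and $F_e''(0)=\eta(1+\eta)w(Z^e)m^2$. We claim that, for $\theta=\tanh J$,
\[
|\mathcal R_e(\theta)|\le C\theta^2m^4\,w(Z^e)\cosh^{2\eta}J .
\]
If $|\theta m|\le\frac12$, this is Taylor's theorem. Otherwise $\theta^2m^4\ge\frac1{16}$, and there are two cases. If $Z^e\le z_0$, the second derivative of $F_e$ is $O((Z^e)^2z_0^{-2-\eta})=O(w(Z^e))$ on all of $(-1,1)$. If $Z^e>z_0$, then $F_e(\pm\theta)\le(Z^e)^{-\eta}(1-|\theta|)^{-\eta}\le Cw(Z^e)\cosh^{2\eta}J$. This proves the claim.

Use Proposition~\ref{p:cavity}(b) with $f=1$, once for $G$ with $k=2$ and once for $\one\one^\top/N$ with $k=4$. We get
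\[
\Big|\frac d{dt}\E_t\mathsf W(Z)\Big|\le C(1+\E_tw(Z))\le C(1+\E_t\mathsf W(Z)).
\]
By Gr\"onwall's inequality, $\E_1\mathsf W(Z)\le C(1+\E_0\mathsf W(Z))$. Consequently
\[
\P_1(Z\le z_0)\le(2z_0)^\eta\,\E_1\mathsf W(Z)\le Cz_0^{\eta/2}+C\,\P_0(Z\le z_0^{1/2}).
\]
By Proposition~\ref{p:rankone} this is $O(N^{-D})$ for every $D$. Since $\eps$ can be arbitrarily small, (L) follows.
\end{proof}

\subsection{Deduction of the main results}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $\eps=1/200$ and $\alpha=N^{-\eps}$. In Proposition~\ref{p:edge}, let $N\to\infty$ and then $\kappa\to0$. By \ref{A3},
\[
\E_1[Z^\alpha\la f\ra]-\E_0[Z^\alpha\la f\ra]\to0
\]
for every test function. By Proposition~\ref{p:rankone} and \eqref{e:untilt}, $Z^\alpha\to1$ in $L^2$ in the reference model. The choice $f=1$ then gives $\E_1Z^\alpha\to1$. By \eqref{e:untilt} again, $Z^\alpha\to1$ in $L^2$ in the given model.

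For (c), the vector $u-\frac{(u,v)}{(\one,v)}\one$ is bounded and orthogonal to $v$. The claim follows from Proposition~\ref{p:cavity}(a) with $w(z)=z^\alpha$, since $Z^\alpha\to1$ in probability.

For (a), remove the weights $Z^\alpha$ and use Propositions~\ref{p:rankone} and~\ref{p:SK}. We get
\[
\E_1\prod_r\la\phi_r(Q_{1,2})\ra\to\E\prod_r\int\phi_r\,d\fP^b .
\]
So any finite family of the bounded variables $\la\phi(Q_{1,2})\ra$, with $\phi\in C_c^\infty(\R)$, converges jointly in law. The limit $\fP^b$ is a probability measure, so $\la\delta(Q_{1,2})\ra$ converges in law to $\fP^b$ for the weak topology. Part (c) with $u=v/K$ gives $\la(Q_{1,2}-\gamma_3^{1/3}\gamma_1^{-1}N^{1/3}R)^2\ra\to0$ in probability. This proves (a).

For (b), assume \ref{A4}. By Markov's inequality, $N\pi_e^1(|\theta|>1-\kappa)\le C\kappa^{\zeta/2}$ for small $\kappa$. Take $\kappa=N^{-\eps/24}$ in Proposition~\ref{p:edge}. Combining it with Propositions~\ref{p:rankone} and~\ref{p:lower} and with \eqref{e:untilt}, we find $c_0>0$ such that
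\[
\big|\E_1\la\phi(Q_{1,2})\ra-\E_{\mathsf{SK}}\la\phi(Q_{1,2})\ra\big|\le CN^{-c_0}\|\phi\|_{C^4}
\]
for all $\phi$. Fix $k\ge1$ and let $L=N^{c_0/2k}$. Let $\phi(x)$ be $x^{2k}$ times a smooth cutoff equal to $1$ on $[-L,L]$ and to $0$ outside $[-2L,2L]$, chosen so that $\|\phi\|_{C^4}\le CN^{c_0}$. By Proposition~\ref{p:SK}, $\E_1\la Q_{1,2}^{2k}\one\{|Q_{1,2}|\le L\}\ra\le C$. The contribution of $|Q_{1,2}|>L$ is at most $L^{-2}\E_1\la Q_{1,2}^{2k+2}\ra$, which tends to zero by \eqref{e:dom} and \eqref{e:rough}. Since $v_i\ge1/K$, \eqref{e:dom} now gives
\[
\sup_N\E_1\la(N^{1/3}R)^{2k}\ra<\infty\qquad\text{for every }k .
\]
By Fatou's lemma, $\E\int x^{2k}\,d\fP^b<\infty$ as well. Use Skorokhod's theorem to realize the convergence in (a) almost surely, and couple $\mathsf M_N$ and $\fP^b$ by their quantile functions. These converge almost everywhere and have bounded moments of all orders. Hence $\E\,\mathbb W_p^p(\mathsf M_N,\fP^b)\to0$, which proves (b).
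\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
The first claim follows from Theorem~\ref{t:main}(b) with $p=2$. In the bipartite model, $\Lambda=\beta^2\sqrt{\rho(1-\rho)}+O(1/N)$, so $b=0$. All other eigenvalues of $P$ are nonpositive. Up to errors $O(1/N)$, the vector $v$ equals $(2\rho)^{-1/2}$ on one side and $(2-2\rho)^{-1/2}$ on the other. Hence $\gamma_1^2\to(1+s)/2$ and $\gamma_1/\gamma_3\to s$. This gives $\gamma_1^2\gamma_3^{-2/3}\to(s(1+s)/2)^{2/3}$.
\end{proof}

\end{document}
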